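\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\smin}{s_{\min}}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Eigenvalue spectra of multi-component complex Gaussian networks under arbitrarily small complex gain changes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The eigenvalue density of a large random synaptic matrix with several types of neurons is given by a formula of Wei. We ask what remains of this formula when the gain of each neuron may be adjusted, by an arbitrarily small amount, after the synapses have been drawn. We treat complex Gaussian synapses and complex gains, with a deterministic mean matrix of bounded rank and polynomial norm. A rotation-invariant eigenvalue law can be reached with gains tending uniformly to $1$ if and only if its moduli are log-majorized by those of Wei's law. The disk of eigenvalues can therefore be turned into any number of concentric circles. When the mean vanishes, we also find the smallest attainable spectral radius. It is below the untuned radius by a factor of at least $\sqrt e$. Both results come from a local inverse eigenvalue theorem: gains close to $1$ can give all but an arbitrarily small fraction of the coefficients of the characteristic polynomial prescribed values of at most their natural size. The case of real synapses or real gains is left open.
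\end{abstract}

\section{Introduction}

The linear stability of a recurrent neural network is decided by the eigenvalues of $W\Gamma$, where $W$ is the synaptic matrix and the diagonal matrix $\Gamma$ holds the gains of the neurons. It is customary to model $W$ as a random matrix \cite{scs,ra}. The gains can be changed while the synapses stay fixed, and simulations show that this alone can reorganize the activity of a network \cite{stroud}.

Rajan and Abbott \cite{ra} found the spectrum of a network with two types of neurons, and Wei \cite{wei} extended their calculation to $m$ types. There $W=J\Lambda+M$, where $J$ has independent entries of variance $1/N$, the diagonal matrix $\Lambda$ takes the value $\sigma_i$ on a fraction $f_i$ of the neurons, and $M$ is a mean matrix of rank one. Wei's density is rotation invariant and independent of $M$. A fraction $t$ of the eigenvalues lies outside the circle of radius $r_\Lambda(t)$, where
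\begin{align}\label{eq:wei}
\sum_{i=1}^m\frac{f_i\sigma_i^2}{r_\Lambda(t)^2+t\sigma_i^2}=1,\qquad 0\le t\le1 .
\end{align}
(Wei's variable $p$ is $-t$.) The support is the disk of radius $|z|_B=(\sum_if_i\sigma_i^2)^{1/2}$. Related results now cover outliers caused by the mean \cite{tao}, structured means \cite{afm}, variance profiles \cite{aek,hs}, and invariant ensembles \cite{gkz,hz,bp}. In all of them the structure is chosen independently of the randomness.

Gains that have been tuned to a given network are not independent of it. One might still expect Eq.~\eqref{eq:wei} to hold when $\|\Gamma-I\|\to0$. Such a $\Gamma$ has $N$ parameters against $N^2$ random entries, and it does not change the limiting singular values of $z-W$ for any $z$. We show that this expectation is wrong, and we determine exactly which distributions of eigenvalue moduli can occur (Theorem~\ref{thm:density}). For $M=0$, arbitrarily small gain changes move the spectral radius from $|z|_B$ down to $e^{-1/2}\prod_i\sigma_i^{f_i}$, and no further (Theorem~\ref{thm:radius}). Throughout, $J$ is complex Gaussian and the gains are complex, so that each gain has an amplitude and a phase. The models of \cite{ra,wei} are real, and our proof does not cover them.

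Apart from neural networks, this is a question about the multiplicative inverse eigenvalue problem. Friedland \cite{fr} proved that $W\Gamma$ can be given any spectrum by a complex diagonal $\Gamma$, provided the principal minors of $W$ are nonzero. His theorem is global and does not place a solution near a given point. Theorem~\ref{thm:coef} is a local counterpart for random matrices. The condition in Theorem~\ref{thm:density} has the form of the Weyl--Horn inequalities \cite{horn}, with Wei's radii in place of singular values. It is well known that eigenvalues of non-normal matrices are sensitive to small perturbations \cite{te,sn}. The difficulty here is to steer nearly all of them with diagonal perturbations alone, and we know of no earlier result that does so.

In section 2 we show how to prescribe the characteristic polynomial. In section 3 we deduce the attainable densities and spectral radii. Section 4 contains remarks, and four lemmas are proved in the appendix.

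\section{Characteristic polynomial of a tuned network}

Let $J$ be an $N\times N$ matrix of independent, centered, circularly symmetric complex Gaussian variables with $\E|J_{ab}|^2=1/N$. Put
\begin{align}
W=J\Lambda+M,\qquad \Lambda=\diag(\sigma_1I_{N_1},\dots,\sigma_mI_{N_m}).
\end{align}
Here $m$ and $\sigma_i>0$ are fixed and $N_i/N\to f_i>0$. The matrix $M$ is deterministic, with $\operatorname{rank}M\le C_0$ and $\|M\|\le N^{C_0}$ for a fixed $C_0\ge1$. No balance condition is needed. Set $R=N^{C_0+1}$.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Euclidean or Hilbert--Schmidt norm, and $\smin$ for the least singular value. Distances refer to $\|\cdot\|_2$. The positive constants $C,c$ depend only on $\sigma_i,f_i,C_0$, and $N$ is always large. ``With high probability'' means with probability tending to $1$.

A gain vector $x$ ranges over $\D=\{x\in\C^N:\|x-\one\|_\infty\le1/2\}$, and $X=\diag(x)$. Write
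\[
\chi_A(z)=\det(z-A)=\sum_{j=0}^Na_j(A)z^{N-j}.
\]
Distinct principal minors of $J$ are orthogonal in $L^2$. The natural size $\phi_j(x)$ of the $j$-th coefficient is therefore given by
\begin{align}\label{eq:phi}
\phi_j(x)^2=\E|a_j(J\Lambda X)|^2=\frac{j!}{N^j}\,e_j(b),\qquad b_a=|\Lambda_{aa}x_a|^2,
\end{align}
where $e_j$ is the elementary symmetric polynomial. Put $\phi_j=\phi_j(\one)$ and
\[
r_j(x)=\frac{\phi_j(x)}{\phi_{j-1}(x)},\qquad \Phi_x(r)=\max_j\phi_j(x)r^{N-j}.
\]
By Newton's inequalities $r_j(x)$ is nonincreasing in $j$, so the $j$-th term attains this maximum at $r=r_j(x)$. Also $r_j(x)^2$ is a weighted average of $N^{-1}\sum_{a\notin S}b_a$ over sets $S$ of size $j-1$. Hence, on $\D$,
\begin{gather}
c\le r_1\le C,\qquad \max\{cN^{-1/2},\,r_1(1-Cj/N)\}\le r_j\le r_1e^{-c(j-1)/N},\label{eq:ratio}\\
|\log\phi_j(x)-\log\phi_j(x')|\le2j\|x-x'\|_\infty ,\label{eq:lip}
\end{gather}
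where the second line follows directly from Eq.~\eqref{eq:phi}.

\begin{theorem}\label{thm:coef}
Fix $0<\epsilon,\delta<1/4$ and let $k=\lfloor(1-\delta)N\rfloor$. Let $y_1,\dots,y_k$ be deterministic complex numbers, depending on $N$, with $y_j=0$ for $j<\delta N$ and $\max_j|y_j|/\phi_j\le e^{o(N)}$.

\textup{(a)} With high probability there is a complex diagonal $\Gamma$ with $\|\Gamma-I\|\le\epsilon$ and $a_j(W\Gamma)=y_j$ for all $\delta N\le j\le k$.

\textup{(b)} If $M=0$, the same holds for all $1\le j\le k$.
\end{theorem}

The proof does not try to shrink the coefficients directly. We hold them fixed and change the gains so that their natural sizes grow. This brings the matrix extremely close to one with the desired coefficients. We then show that the remaining distance can be covered by the gains.

We need four lemmas, proved in appendices A to D. The first says that an unusually small determinant forces a very small singular value.

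\begin{lemma}\label{lem:size}
With high probability $\|J\|\le3$, $\smin(W)\ge N^{-2}$, and the following hold for all $x\in\D$, all $B$ with $\|B-WX\|_2\le1$, all $|z|\le3R$ and all $j$:
\begin{gather}
-CN^{5/6}\Big(1+\log^+\frac1{\smin(z-B)}\Big)\le\log\frac{|\chi_B(z)|}{\Phi_x(|z|)}\le CN^{5/6},\label{eq:size}\\
|a_j(B)|\le e^{CN^{5/6}}\phi_j(x).\label{eq:coef}
\end{gather}
\end{lemma}

The second is deterministic. It says that eigenvalues deep inside the pseudospectrum can be rearranged at little cost.

\begin{lemma}\label{lem:move}
Let $A$ have simple spectrum and $\|A\|\le R-1$. Let $q$ be a polynomial of degree less than $N$, let $p_t=\chi_A+tq$, and let $0<\tau<1$. Suppose that whenever $t\in[0,1]$, $\chi_B=p_t$, $\|B-A\|_2\le1$ and $|z|\le3R$, we have
\begin{align}\label{eq:alt}
|q(z)|\le\tau|p_t(z)|\qquad\text{or}\qquad\smin(z-B)\le\tau .
\end{align}
If $C(NR)^2\tau^{1/4}<1$, then some $B$ with $\chi_B=p_1$ satisfies $\|B-A\|_2^2\le C(NR)^2\tau^{1/4}$.
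\end{lemma}

For the third, let $\mathcal I\subset\{1,\dots,N\}$ and let $y$ be a regular value of $B\mapsto(a_j(B))_{j\in\mathcal I}$. Then
\[
\mathcal V=\{B\in\C^{N\times N}:a_j(B)=y_j\text{ for all }j\in\mathcal I\}
\]
is a nonempty closed complex manifold. Define matrices $\nu_j(B)$ by $da_j=\tr(\nu_j(B)\,dB)$, and let $\mathcal N_B$ be their span over $j\in\mathcal I$. Call $A$ \emph{$\rho$-tangent} if there are $B\in\mathcal V$ and $\nu\in\mathcal N_B$ such that, with $\omega=\nu B$,
\[
\|A-B\|_2\le\rho,\qquad\|\omega\|_2=1,\qquad\max_a|\omega_{aa}|\le\rho .
\]
Near such a matrix, some combination of the coefficients hardly responds to the gains.

\begin{lemma}\label{lem:tan}
There is $C$, independent of $\mathcal I$ and $y$, such that for every $x\in\D$ and $0<\rho\le N^{-C}$,
\[
\mathbb P\big(\|WX\|\le R\text{ and $WX$ is $\rho$-tangent}\big)\le N^{CN}\big(\rho^2\log(1/\rho)\big)^{N-2}.
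\]
\end{lemma}

The fourth is needed only for part (b).

\begin{lemma}\label{lem:low}
Let $M=0$. Fix $s>0$ and $K_1\ge8/s$, and let $L=\lceil K_1\log N\rceil$. With high probability there is $x^0$ with $\|x^0-\one\|_\infty\le N^{-1/3}$ such that $a_j(WX^0)=0$ for $1\le j\le L$, and $|a_j(WX^0)|\le e^{sj}\phi_j$ for all $j$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:coef}]
Let $\mathcal I$ be the range of $j$ in (a) or (b). Choose, in this order,
\[
s=c_0\epsilon^2\delta^2,\qquad\rho=N^{-K},\qquad\tau=\rho^{16}(NR)^{-9},\qquad L=\lceil(8/s)\log(1/\tau)\rceil .
\]
Here $c_0$ is a small constant of the model, and $K$ is a large constant fixed in Step 4.

We first reduce to regular values. For each $N$, Sard's theorem gives regular values $y^{(n)}\to y$. The argument below applies to each $y^{(n)}$ close enough to $y$, with a bound on the failure probability that does not depend on $n$. So with high probability infinitely many $y^{(n)}$ are attained, and compactness of $\{\|\Gamma-I\|\le\epsilon\}$ shows that $y$ is attained. We may thus assume that $y$ is regular and that, for $j\in\mathcal I$,
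\[
|y_j|<e^{-sL}\phi_j\quad(j\le L),\qquad |y_j|\le e^{sj}\phi_j\quad(j>L).
\]
We work on the event of Lemma~\ref{lem:size}. In case (a) put $x^0=\one$. In case (b) take $x^0$ from Lemma~\ref{lem:low}. In both cases, using Eq.~\eqref{eq:coef} for (a),
\begin{align}\label{eq:start}
|a_j(WX^0)|+|y_j|<\theta_je^{3sj}\phi_j\quad(j\in\mathcal I),\qquad\text{where }\theta_j=e^{-s\max(j,L)} .
\end{align}

Step 1. \emph{The natural sizes can be increased while the coefficients stay fixed.} Consider the $w\in\C^N$ with $\|w\|_\infty\le\epsilon/8$ that satisfy
\[
a_j(WX^0e^{\diag w})=a_j(WX^0)\ \ (j\in\mathcal I),\qquad\sum_{a\text{ of type }i}w_a=0\ \ (i\le m),\qquad\sum_aw_a^2=0 .
\]
These are at most $k+m+1$ holomorphic equations, and $w=0$ solves them. Take a solution of largest norm $\|w\|_2$.

At least $N-k-m-1$ of its coordinates have modulus $\epsilon/8$. Otherwise, freezing those coordinates would leave an analytic set of positive dimension through $w$, and $\|\cdot\|_2^2$ has no local maximum on such a set. (This is a holomorphic form of the freezing argument of Beck and Fiala \cite{bf}. See \cite{kl} for a related stochastic construction.) Thus $u=\operatorname{Re}w$ satisfies $\|u\|_2^2=\frac12\|w\|_2^2\ge c\epsilon^2\delta N$.

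Let $S$ be a random set of $j\le k$ neurons, with probability proportional to $\prod_{a\in S}\Lambda_{aa}^2$. By Eq.~\eqref{eq:phi} and symmetry within each type,
\[
\frac{\phi_j(e^w)^2}{\phi_j^2}=\E_S\exp\Big(2\sum_{a\in S}u_a\Big),\qquad\E_S\sum_{a\in S}u_a=0 .
\]
Choose disjoint pairs $\{a,a'\}$ of equal type with $\sum(u_a-u_{a'})^2\ge\|u\|_2^2$. A uniformly random maximal matching within each type achieves this on average. Condition on $S$ up to exchanges within pairs, and apply Jensen's inequality. This gives
\[
2\log\frac{\phi_j(e^w)}{\phi_j}\ge\sum_{\{a,a'\}}\mathbb P_S\big(|S\cap\{a,a'\}|=1\big)\log\cosh(u_a-u_{a'}).
\]
The numbers $\mathbb P_S(a\in S,\,a'\notin S)$, over all $a\ne a'$, have bounded ratios because the $\Lambda_{aa}$ do. They sum to $j(N-j)$, so each is at least $c\delta j/N$. Since $\log\cosh v\ge v^2/4$ for $|v|\le1$, we get $\phi_j(e^w)\ge e^{4sj}\phi_j$ if $c_0$ is small.

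Put $x^1=x^0e^w$, coordinatewise, so that $\|x^1-\one\|_\infty\le\epsilon/4$. Define
\[
\mathcal F=\{x:\|x-x^1\|_2\le1/N,\ \ a_j(WX)=a_j(WX^0)\text{ for }j\in\mathcal I\}.
\]
By Eqs.~\eqref{eq:lip} and \eqref{eq:start}, $\mathcal F$ lies in the open set
\[
\mathcal U=\{x\in\operatorname{int}\D:\ |a_j(WX)|+|y_j|<\theta_j\phi_j(x)\text{ for }j\in\mathcal I\}.
\]

Step 2. \emph{If $x\in\mathcal U$, then $\dist(WX,\mathcal V)\le\rho^2$.} Almost surely $W$ has simple spectrum, and then so does $WX$ for a dense set of $x$. By continuity it suffices to treat such $x$. Apply Lemma~\ref{lem:move} with $A=WX$ and
\[
q(z)=\sum_{j\in\mathcal I}\big(y_j-a_j(WX)\big)z^{N-j}.
\]
Since $C(NR)^2\tau^{1/4}\le\rho^4$, we only have to check Eq.~\eqref{eq:alt}. By the lower bound in Eq.~\eqref{eq:size}, it holds at every $z$ where
\begin{align}\label{eq:deep}
|q(z)|\le e^{-N^{6/7}}\Phi_x(|z|).
\end{align}
Each term of $q$ with $j\ge N^{0.9}$ is at most $e^{-sN^{0.9}}\Phi_x(|z|)$ in modulus. This settles case (a).

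In case (b), suppose first that $|z|\le r_1(x)e^{-s/2}$. For $j<N^{0.9}$, compare the terms $j$ and $j+\lceil N^{0.9}\rceil$ in $\Phi_x$. Eq.~\eqref{eq:ratio} gives $\phi_j(x)|z|^{N-j}\le e^{-sN^{0.9}/4}\Phi_x(|z|)$, so Eq.~\eqref{eq:deep} holds again.

If instead $|z|>r_1(x)e^{-s/2}$, then $\phi_j(x)|z|^{-j}\le e^{sj/2-cj(j-1)/N}$. The terms with $1\le j\le k$, in $q$ or in $p_t$, add up to at most $Ne^{-sL/2}|z|^N$. The terms of $p_t$ with $j>k$ add up to $o(|z|^N)$ by Eq.~\eqref{eq:coef}, if $c_0$ is small. Hence $|q(z)|\le2Ne^{-sL/2}|p_t(z)|\le\tau|p_t(z)|$.

Step 3. \emph{If the required $\Gamma$ does not exist, then $WX$ is $9N^2R\rho$-tangent for every $x$ within distance $\rho$ of $\mathcal F$.} Fix $x\in\mathcal F$ and minimize
\[
\|WX'-B\|_2+\rho\|x'-x\|_2\qquad\text{over }x'\in\C^N,\ B\in\mathcal V .
\]
The minimum is at most $\rho^2$ by Step 2. So a minimizer has $\|x'-x\|_2\le\rho$, and by assumption $WX'\ne B$. Put $\nu=(WX'-B)^*/\|WX'-B\|_2$.

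Varying $B$ shows that $\nu\in\mathcal N_B$. Varying $x'$ shows that $|(\nu W)_{aa}|\le\rho$ for all $a$. It follows that $|(\nu B)_{aa}|\le3\rho$, while $\|\nu B\|_2\ge\smin(B)\ge N^{-2}/3$. Finally, $\|WX''-B\|_2\le3R\rho$ whenever $\|x''-x\|_2\le\rho$. Rescaling $\nu$ proves the claim.

Step 4. \emph{Comparison of volumes.} The algebraic set defining $\mathcal F$ has an irreducible component through $x^1$ of dimension $d\ge\delta N$. By B\'ezout's theorem its degree is at most $N^N$. Let $v_d=\pi^d/d!$. We use two classical bounds on the $2d$-dimensional volume of this component in a ball of radius $r$ centered on it. The volume is at least $v_dr^{2d}$, by Lelong's inequality, and at most the degree times $v_dr^{2d}$ \cite{ch}.

So $\mathcal F$ contains at least $N^{-N}(N\rho)^{-2\delta N}$ points at mutual distance at least $\rho$. The $\rho$-neighborhood of $\mathcal F$ in $\C^N$ therefore has volume at least $N^{-CN}\rho^{2(1-\delta)N}$.

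On the other hand, apply Lemma~\ref{lem:tan}, Fubini's theorem and Markov's inequality. With high probability, the set of $x\in\D$ for which $WX$ is $9N^2R\rho$-tangent has volume at most $N^{CN}\rho^{2N}$. The constants $C$ do not depend on $K$, because $\log(1/\rho)\le N$ and $\rho^{-4}\le N^N$ for large $N$. For $K>C/\delta$ the two volume bounds are incompatible with the conclusion of Step 3. Hence $\Gamma$ exists.
\end{proof}

\section{Density and spectral radius of a tuned network}

We first connect the sizes $\phi_j$ with Wei's law. Expand $e_j(b)$ at $x=\one$ as the sum of $\prod_i\binom{N_i}{j_i}\sigma_i^{2j_i}$ over $\sum_ij_i=j$. By Stirling's formula, for $j\sim tN$ the dominant term has $j_i/N\to f_iu\sigma_i^2/(1+u\sigma_i^2)$, where $u>0$ makes these fractions add up to $t$. The exponential rate of $e_j(b)$ has derivative $-\log u$ in $t$, and that of $j!/N^j$ has derivative $\log t$. By Eq.~\eqref{eq:wei}, $t/u=r_\Lambda(t)^2$. Hence, uniformly in $j$,
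\begin{align}\label{eq:H}
\frac1N\log\phi_j=H(j/N)+o(1),\qquad H(t)=\int_0^t\log r_\Lambda(t')\,dt' .
\end{align}
Taking $j=N$, and using Lemma~\ref{lem:size} at $z=0$, we find that in probability
\begin{align}\label{eq:det}
|\det W|^{1/N}\longrightarrow r_*:=e^{H(1)}=e^{-1/2}\prod_{i=1}^m\sigma_i^{f_i}.
\end{align}

For a nonincreasing function $r:(0,1)\to[0,\infty)$, let $\mu_r$ be the law of $r(t)e^{\mathrm i\theta}$, with $t$ and $\theta$ independent and uniform. Every rotation-invariant probability measure on $\C$ has this form.

\begin{theorem}\label{thm:density}
For the model of section 2, the following are equivalent.

\textup{(i)} There are complex diagonal matrices $\Gamma_N$, depending on $W$, such that in probability $\|\Gamma_N-I\|\to0$ and the empirical eigenvalue distribution of $W\Gamma_N$ converges weakly to $\mu_r$.

\textup{(ii)} $\displaystyle\int_0^t\log r\le\int_0^t\log r_\Lambda$ for $0\le t\le1$, with equality at $t=1$.

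\noindent Condition \textup{(ii)} remains necessary if only the distribution of the eigenvalue moduli is required to converge.
\end{theorem}

\begin{proof}
Assume that $\|\Gamma_N-I\|\to0$ and that the distribution of the moduli converges. Order the eigenvalues of $W\Gamma_N$ so that $|\lambda_1|\ge\dots\ge|\lambda_N|$. Let $G_N$ be the concave, piecewise linear function with $G_N(j/N)=N^{-1}\sum_{i\le j}\log|\lambda_i|$. Jensen's formula gives, for every $\varrho>0$,
\[
\varrho^{N-j}\prod_{i\le j}|\lambda_i|\le\max_{|z|=\varrho}|\chi_{W\Gamma_N}(z)| .
\]
Take $\varrho=r_j(x)$, where $\Gamma_N=\diag x$. Eqs.~\eqref{eq:size}, \eqref{eq:lip} and \eqref{eq:H} give $G_N\le H+o(1)$, and Eq.~\eqref{eq:det} gives $G_N(1)\to H(1)$.

Pass to a subsequence along which all these limits hold almost surely. Any pointwise limit point $G$ of $G_N$ is concave and satisfies $tH(1)\le G(t)\le H(t)$, so it is continuous on $[0,1]$. Derivatives of convergent concave functions converge almost everywhere, so $G'=\log r$. This is (ii).

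Now assume (ii), and put $G(t)=\int_0^t\log r$. The logarithmic potential of $\mu_r$ at $|z|=\varrho$ is
\[
U(\varrho)=\int_0^1\log\max(r(t),\varrho)\,dt=\max_{0\le t\le1}\big[G(t)+(1-t)\log\varrho\big].
\]
Fix $n\ge2$. Let $U_n$ be the same maximum taken over $t=1/n,\dots,(n-1)/n$, and let $U_0=\max(\log\varrho,H(1))$ be the maximum over $t=0,1$. Apply Theorem~\ref{thm:coef}(a) with $\delta<1/n$, taking $y_j=e^{NG(i/n)}$ for $j=\lceil iN/n\rceil$, $1\le i<n$, and all other $y_j=0$. These values are allowed because $G\le H$. The solution set is semialgebraic, so $\Gamma$ can be chosen measurably.

Let $u_N=N^{-1}\log|\chi_{W\Gamma}|$. Fix $\eta>0$ and a compact annulus $\mathcal A\subset\C\setminus\{0\}$ centered at $0$. If $\epsilon$ and $\delta$ are small enough, Eqs.~\eqref{eq:coef}, \eqref{eq:lip} and \eqref{eq:H} bound every term of $\chi_{W\Gamma}$ with $j<\delta N$ or $j>k$ by $e^{N(U_0+\eta)}$ on $\mathcal A$. Hence $u_N\le U+\eta+o(1)$ on $\mathcal A$.

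For a lower bound, consider the mean of $u_N$ over the circle $|z|=\varrho$. It is at least $\max(\log\varrho,u_N(0))$, which is at least $U_0-\eta$ by Eq.~\eqref{eq:det}. The maximizer in $U_n$ is unique for all but finitely many $\varrho$. If it is unique and $U_n>U_0+\eta$, then one monomial dominates on the circle, and the mean is $U_n+o(1)$. So for almost every $\varrho$ the mean is at least $\max(U_0,U_n)-2\eta-o(1)$.

Combining the two bounds, with high probability
\[
\|u_N-U\|_{L^1(\mathcal A)}\le\operatorname{area}(\mathcal A)\Big(4\eta+\sup_{\mathcal A}|U-\max(U_0,U_n)|\Big)+o(1).
\]
The supremum tends to $0$ as $n\to\infty$. A diagonal choice of the parameters gives $\Gamma_N\to I$ with $u_N\to U$ in $L^1_{\mathrm{loc}}(\C\setminus\{0\})$, in probability. Taking Laplacians, the eigenvalue distribution converges vaguely to $\mu_r$ on $\C\setminus\{0\}$. Since $\mu_r$ has full mass there, the convergence is weak.
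\end{proof}

For example, divide $(0,1)$ into $n$ intervals and replace $\log r_\Lambda$ by its average on each. The result satisfies (ii), and the limiting spectrum consists of $n$ concentric circles. For $n=1$ it is the circle of radius $r_*$.

Theorem~\ref{thm:density} allows $o(N)$ stray eigenvalues, which matter for stability. When $M=0$, the circle of radius $r_*$ can be reached with no eigenvalue left outside. Write $\spr$ for the spectral radius.

\begin{theorem}\label{thm:radius}
Let $J$ and $\Lambda$ be as in section 2, and fix $0<\epsilon<1$. With the minimum taken over complex diagonal matrices,
\[
\min_{\|\Gamma-I\|\le\epsilon}\spr(J\Lambda\Gamma)\longrightarrow(1-\epsilon)\,e^{-1/2}\prod_{i=1}^m\sigma_i^{f_i}\qquad\text{in probability}.
\]
\end{theorem}

\begin{proof}
Let $W=J\Lambda$. The lower bound follows from $\spr(W\Gamma)\ge|\det W\Gamma|^{1/N}$ and Eq.~\eqref{eq:det}. For the upper bound, apply Theorem~\ref{thm:coef}(b) with $y=0$ and a small $\epsilon'<\epsilon$. Then $\chi_{W\Gamma}=z^N+\sum_{j>k}a_jz^{N-j}$. By Eqs.~\eqref{eq:coef}, \eqref{eq:lip} and \eqref{eq:H},
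\[
\spr(W\Gamma)\le\max_{j>k}(N|a_j|)^{1/j}\le e^{2\epsilon'}\max_{1-\delta\le t\le1}e^{H(t)/t}+o(1).
\]
The matrix $(1-\epsilon+\epsilon')\Gamma$ is within $\epsilon$ of $I$ in operator norm. Let $\epsilon'$ and $\delta$ tend to $0$.
\end{proof}

\section{Discussion}

Wei's formula keeps a precise meaning when the gains are tuned. It gives the most widely spread distribution of eigenvalue moduli that small gain changes can produce. Every distribution below it in the order of log-majorization also occurs. In particular, the single-ring property discussed in \cite{wei} depends on choosing $\Lambda$ independently of $J$.

Consider the linear network $h_{n+1}=gJ\Lambda\Gamma h_n$ with coupling $g>0$. For $\Gamma=I$ its stability threshold is $g=1/|z|_B$. By Theorem~\ref{thm:radius}, complex gains arbitrarily close to $1$ raise the threshold to exactly $1/r_*$. The ratio of the two thresholds is
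\[
\frac{|z|_B}{r_*}=\sqrt e\;\frac{(\sum_if_i\sigma_i^2)^{1/2}}{\prod_i\sigma_i^{f_i}}\ \ge\ \sqrt e ,
\]
with equality only when all $\sigma_i$ agree. The network $\dot h=-h+gJ\Lambda\Gamma h$ can be stabilized in at least the same range. These statements concern long times. Over a fixed time interval, a small change of gains has a small effect, so the initial growth of activity remains. The proof gives no efficient way to find the gains, and we make no claim that the tuning survives noise.

The complex structure is essential in Step 1 of section 2. A complex level set of positive dimension cannot close up inside a small polydisk, whereas a real one can. It is also used in Lemmas~\ref{lem:move} to \ref{lem:low}. We do not know whether Theorems~\ref{thm:density} and \ref{thm:radius} hold for real synapses and positive gains. We also leave open whether Theorem~\ref{thm:radius} holds with the balanced mean of \cite{ra}, which creates outliers.

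\section*{Appendix}
\appendix

\section{Proof of Lemma \ref{lem:size}}

We compare the determinant with a regularized one, as is usual for non-Hermitian matrices \cite{sn,gkz}. For $\eta\ge0$ put $\mathcal L_\eta(Y)=\frac12\log\det(Y^*Y+\eta^2)$. The bound $\|J\|\le3$ is standard.

Step 1. Let $Y=Y_0+J$ with $Y_0$ deterministic, and let $Q=(Y^*Y+\eta^2)^{-1}$ with $\eta>0$. Gaussian integration by parts and the Cauchy--Schwarz inequality give
\[
\frac{\eta^2}N\,\E(\tr Q)^2=\E\tr(J^*YQ)\le(N\,\E\tr Q)^{1/2}.
\]
So $\E\tr Q\le N\eta^{-4/3}$. Multiplication by $\Lambda X$ changes singular values by bounded factors. Hence $\E\tr Q\le CN\eta^{-4/3}$ for $Y=Y_0\pm J\Lambda X$. Markov's inequality and the identity $\partial_\eta\mathcal L_\eta=\eta\tr Q$ now give
\begin{align}\label{eq:wegner}
\mathbb P(\smin(Y)\le\eta)\le CN\eta^{2/3},\qquad\E(\mathcal L_\eta-\mathcal L_0)\le CN\eta^{2/3}.
\end{align}
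In particular $\smin(W)\ge N^{-2}$ with high probability.

Step 2. Let $Y=z-J\Lambda X$, and let $\eta$ be $N^{-1/4}$ or $2N^{-1/4}$. The function $\mathcal L_\eta$ is $\sqrt N/\eta$-Lipschitz in $Y$. By Gaussian concentration it is sub-Gaussian about its mean, with variance parameter $C\eta^{-2}$. Moreover,
\[
\E e^{2\mathcal L_0}=\sum_j\phi_j(x)^2|z|^{2(N-j)}
\]
lies between $\Phi^2$ and $(N+1)\Phi^2$, where $\Phi=\Phi_x(|z|)$. Therefore
\[
\log\Phi\le\tfrac12\log\E e^{2\mathcal L_\eta}\le\E\mathcal L_\eta+C\eta^{-2},\qquad\E\mathcal L_0\le\log\Phi+\log N .
\]
Together with Eq.~\eqref{eq:wegner}, this shows that
\begin{align}\label{eq:reg}
|\mathcal L_\eta(Y)-\log\Phi_x(|z|)|\le CN^{5/6}
\end{align}
outside an event of probability at most $2e^{-cN^{7/6}}$.

Take a union bound over an $N^{-2}$-net of pairs $(x,z)$, which has $N^{CN}$ points. By Eq.~\eqref{eq:ratio}, $\log\Phi_x(r)$ is $CN^{3/2}$-Lipschitz in $r$, and Eq.~\eqref{eq:lip} controls its dependence on $x$. So Eq.~\eqref{eq:reg} holds for all $x\in\D$ and $|z|\le3R$ at once.

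By interlacing of singular values, subtracting $MX$ from $Y$ changes $\mathcal L_\eta$ by $O(\log N)$. Replacing $WX$ by $B$ changes it by at most $N^{3/4}$. Thus Eq.~\eqref{eq:reg} also holds for $Y=z-B$.

Step 3. The upper bound in Eq.~\eqref{eq:size} follows from $\mathcal L_0\le\mathcal L_\eta$. Cauchy's estimate on $|z|=r_j(x)$ then gives Eq.~\eqref{eq:coef}.

For the lower bound, take $\eta=N^{-1/4}$. For every $v>0$, treating $v\ge\eta$ and $v<\eta$ separately,
\[
\log\frac{v^2+\eta^2}{v^2}\le C\Big(1+\log^+\frac1v\Big)\log\frac{v^2+4\eta^2}{v^2+\eta^2}.
\]
Summing over the singular values of $z-B$ gives
\[
\mathcal L_\eta-\mathcal L_0\le C\big(1+\log^+(1/\smin(z-B))\big)(\mathcal L_{2\eta}-\mathcal L_\eta).
\]
The last factor is at most $CN^{5/6}$ by Eq.~\eqref{eq:reg}. \qed

\section{Proof of Lemma \ref{lem:move}}

We may assume $q\ne0$. Let $d(t)$ be the distance from $A$ to $\{B:\chi_B=p_t\}$. Since $p_0$ has simple roots, so does $p_t$ for all but finitely many $t$. Call the roots $\lambda_i(t)$. Changing the diagonal of a Schur form shows that $d$ is a $1$-Lipschitz function of the vector of roots. So $d$ is continuous, and it is locally Lipschitz away from the exceptional $t$. Let $[0,T]\subset[0,1]$ be the largest interval starting at $0$ on which $d\le1$.

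Step 1. Put $S(t)=\sum_i|\dot\lambda_i(t)|$. For $t\le T$ the roots lie in $|z|\le R$. The moving roots solve $\chi_A/q=-t$. They therefore trace part of the real algebraic curve $\operatorname{Im}(\chi_A\bar q)=0$, of degree at most $2N$, and visit each point for at most one $t$. Crofton's formula gives
\begin{align}\label{eq:length}
\int_0^TS(t)\,dt\le2\pi NR .
\end{align}

Step 2. Fix a nonexceptional $t<T$. Let $B$ attain $d(t)$, and put $\nu=(B-A)^*$, so that $\|\nu\|_2\le1$. The function $Y\mapsto\|e^YBe^{-Y}-A\|_2^2$ has a minimum at $Y=0$. The first-order condition is $[\nu,B]=0$. The second-order condition, applied to every multiple $e^{\mathrm i\theta}Y$, is
\[
\big|\tr([\nu,Y][Y,B])\big|\le\|[Y,B]\|_2^2 .
\]
The bilinear form $\tr([\nu,Y][Z,B])$ is symmetric, by the Jacobi identity and $[\nu,B]=0$. Polarization therefore gives
\[
\big|\tr([\nu,Y][Z,B])\big|\le\|[Y,B]\|_2\,\|[Z,B]\|_2 .
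\]
In an eigenbasis of $B$ the matrix $\nu$ is diagonal. So every commutator $[\nu,E]$ has zero diagonal in this basis and is of the form $[Z,B]$. Taking the supremum over $\|E\|_2=1$, we obtain
\begin{align}\label{eq:double}
\|[\nu,[\nu,Y]]\|_2\le2\|[Y,B]\|_2\qquad\text{for all }Y.
\end{align}

Step 3. For $z$ outside the spectrum, let $\mathcal G=(z-B)^{-1}$, which commutes with $\nu$. Apply Eq.~\eqref{eq:double} to $Y=\mathcal GE_{ab}\mathcal G$, where $E_{ab}$ are the matrix units. Squaring and summing over $a,b$ yields
\[
\|\nu^2\mathcal G\otimes\mathcal G-2\,\nu\mathcal G\otimes\nu\mathcal G+\mathcal G\otimes\nu^2\mathcal G\|_2\le2\|\mathcal G\otimes I-I\otimes\mathcal G\|_2\le4\sqrt N\|\mathcal G\|_2 .
\]
Let $\Pi$ be the orthogonal projection of matrix space onto the complement of $\mathcal G$. Applying $\Pi\otimes\Pi$ removes the two outer terms on the left. Hence
\begin{align}\label{eq:eig}
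\frac{\|\Pi(\nu\mathcal G)\|_2^2}{\|\mathcal G\|_2^2}\le\frac{2\sqrt N}{\|\mathcal G\|_2}\le2\sqrt N\,\smin(z-B).
\end{align}

Step 4. Let $P(z)=p_t(z)\mathcal G$ be the adjugate of $z-B$. It is a matrix polynomial of degree $N-1$, and it never vanishes because the spectrum is simple. With $\langle P,P'\rangle=\tr(P'^*P)$, define the smooth function
\[
\beta(z)=\frac{\langle\nu P(z),P(z)\rangle}{\|P(z)\|_2^2}.
\]
Then $|\beta|\le1$. Also $\beta(\lambda_i)=\tr(\nu P_i)$, where $P_i$ is the spectral projection of $B$ at $\lambda_i$. Differentiation gives
\[
\bar\partial\beta=\frac{\langle\Pi(\nu P),\Pi(\partial P)\rangle}{\|P\|_2^2}.
\]
The function $\psi=\|\Pi(\partial P)\|_2/\|P\|_2$ satisfies $\psi^2=\partial\bar\partial\log\|P\|_2^2$, so $\int_\C\psi^2=\pi(N-1)$. By Eq.~\eqref{eq:eig},
\begin{align}\label{eq:dbar}
|\bar\partial\beta|\le2N^{1/4}\smin(z-B)^{1/2}\,\psi .
\end{align}

Step 5. The matrix $B+\sum_i(\lambda_i(t')-\lambda_i(t))P_i$ has characteristic polynomial $p_{t'}$. Hence $(d^2)'\le2|\sum_i\beta(\lambda_i)\dot\lambda_i|$ wherever the derivative exists. Put
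\[
h=\frac q{p_t}=-\sum_i\frac{\dot\lambda_i}{z-\lambda_i}.
\]
The Cauchy--Pompeiu formula gives
\[
\sum_i\beta(\lambda_i)\dot\lambda_i=-\frac1{2\pi\mathrm i}\oint_{|z|=3R}\beta h\,dz+\frac1\pi\int_{|z|\le3R}h\,\bar\partial\beta .
\]
On the circle, Eq.~\eqref{eq:alt} forces $|h|\le\tau$. In the disk, Eq.~\eqref{eq:alt} and $\smin(z-B)\le|z-\lambda_i|$ give
\[
|h|\,\smin(z-B)^{1/2}\le2\tau R^{1/2}+\tau^{1/4}\sum_i|\dot\lambda_i|\,|z-\lambda_i|^{-3/4}.
\]
The right side has $L^2$ norm at most $C\tau^{1/4}(R^{3/2}+R^{1/4}S)$ on the disk. By Eq.~\eqref{eq:dbar} and the Cauchy--Schwarz inequality,
\[
(d^2)'\le CN^{3/4}\tau^{1/4}\big(R^{3/2}+R^{1/4}S\big).
\]
Integrating with Eq.~\eqref{eq:length}, we get $d(T)^2\le C(NR)^2\tau^{1/4}<1$. By continuity $T=1$. \qed

\section{Proof of Lemma \ref{lem:tan}}

We use a theorem of Basu and Lerario \cite[Theorem 1.1]{bl}. Let $Z\subset\mathbb R^n$ be the common zero set of finitely many polynomials of degree at most $D$, with $\dim Z\le n'$. In any ball of radius $\kappa$, the points within distance $\varepsilon$ of $Z$ occupy a fraction at most $4e(4nD\varepsilon/\kappa)^{n-n'}$ of the volume, provided $\varepsilon\le\kappa/((4D+1)n')$.

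Step 1. If $A$ is $\rho$-tangent, some off-diagonal entry of $\omega$ has modulus at least $1/(2N)$. At the cost of a factor $N^2$ we fix its position, which we label $(2,1)$. Let $\mathcal E$ be the resulting set of matrices $A$ with $\|A\|\le R$.

Let $p$ be the Gaussian density of $WX$. On $\{\|A\|\le3R\}$ the function $\log p$ is $CN^{3/2}R$-Lipschitz. Put $\kappa=(NR)^{-3}$ and $\ell=3N-5$. For a matrix $\omega$, define
\[
\pi(\omega)=\big(\omega_{21},\,(\omega_{aa},\omega_{a1},\omega_{2a})_{a\ge3}\big)\in\C^\ell .
\]

Step 2. Let $\mathcal T$ be the set of $(A,\xi)$ with $\|A\|\le2R$ and $\|\xi\|_2\le3$ that lie at distance less than $4\rho$ from $\{(B,\pi(\nu B)):B\in\mathcal V,\ \nu\in\mathcal N_B\}$. We claim that
\begin{align}\label{eq:tube}
\int_{\mathcal T}p(A)\,dA\,d\xi\le N^{CN}\rho^{2\ell}.
\end{align}
For $\lambda>0$ consider
\[
Z_\lambda=\Big\{(B,\xi,\zeta)\in\mathcal V\times\C^\ell\times\C^{\mathcal I}:\ \xi=\lambda\sum_{j\in\mathcal I}\zeta_j\,\pi(\nu_j(B)B)\Big\}.
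\]
This set has complex dimension $N^2$ in $\C^{N^2+\ell+|\mathcal I|}$, and its equations have degree at most $N+1$. So its $5\rho$-neighborhood occupies a fraction at most $(N^C\rho)^{2\ell+2|\mathcal I|}$ of any ball of radius $\kappa$.

On the balls that meet $\{\|A\|\le2R\}$, the density $p$ varies by a bounded factor. Averaging over their centers, the integral of $p$ over the part of the neighborhood with $\|A\|\le2R$, $\|\xi\|_2\le3$ and $\|\zeta\|_2\le1$ is at most $N^{CN}\rho^{2\ell+2|\mathcal I|}$. This bound is uniform in $\lambda$.

If $(A,\xi)\in\mathcal T$ and $\|\zeta\|_2\le\rho$, then $(A,\xi,\zeta)$ lies in that neighborhood for all large $\lambda$. Apply Fatou's lemma and divide by the volume of the $\zeta$-ball. This proves Eq.~\eqref{eq:tube}.

Step 3. Let $\mathbf e_a$ be the coordinate vectors. Let $u,v\in\C^N$ vanish in coordinates $1$ and $2$, with all their other entries independent and uniform in the disk of radius $\kappa$. Put
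\[
g=(I+\mathbf e_1u^T)(I+v\mathbf e_2^T).
\]
If $\xi=\pi(g\omega g^{-1})$, then direct multiplication gives $\omega_{21}=\xi_{21}$ and, for $a\ge3$,
\[
\omega_{aa}=F_a(g,\xi):=\xi_{aa}+u_a\xi_{a1}-v_a(\xi_{2a}+u_a\xi_{21}).
\]

Conjugation by $g$ preserves $\mathcal V$ and sends $\mathcal N_B$ to $\mathcal N_{gBg^{-1}}$. So if $A\in\mathcal E$ and $\xi$ is within $\rho$ of $\pi(g\omega g^{-1})$, then
\[
(gAg^{-1},\xi)\in\mathcal T,\qquad|\xi_{21}|\ge\frac1{4N},\qquad\max_{a\ge3}|F_a(g,\xi)|\le3\rho .
\]
Conjugation also preserves Lebesgue measure, and on $\mathcal E$ it changes $p$ by a bounded factor. Hence, for every $g$,
\[
\mathbb P(WX\in\mathcal E)\,\rho^{2\ell}\le N^{CN}\int_{\mathcal T}p(A)\,\mathbf 1\Big\{|\xi_{21}|\ge\frac1{4N},\ \max_{a\ge3}|F_a(g,\xi)|\le3\rho\Big\}\,dA\,d\xi .
\]

Now average over $g$. For fixed $\xi$ with $|\xi_{21}|\ge1/(4N)$, the variables $F_a$ are independent. Conditioning on $u_a$,
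\[
\mathbb P(|F_a|\le3\rho)\le\E\min\Big\{1,\Big(\frac{12N\rho}{\kappa\,|u_a+\xi_{2a}/\xi_{21}|}\Big)^2\Big\}\le N^C\rho^2\log(1/\rho).
\]
Multiplying over the $N-2$ values of $a$ and using Eq.~\eqref{eq:tube} proves the lemma. \qed

\section{Proof of Lemma \ref{lem:low}}

Here constants may also depend on $s$ and $K_1$. Rescale $\Lambda$ so that $|z|_B=1$. Put $\alpha=1/200$ and $\gamma=\min\{s/4,\,\alpha/(2K_1)\}$. For $\xi\in\C^N$ write $W_\xi=W(I+\diag\xi)$.

Step 1. By Male's strong convergence theorem \cite[Theorem 1.6]{male}, for each fixed $n$ we have $\|W^n\|\to\|\mathsf w^n\|$ almost surely. Here $\mathsf w$ is the product of a standard circular element and a free element with the limiting law of $\Lambda$. It is $R$-diagonal, so its spectral radius equals its $L^2$ norm \cite{hl}, which is $1$. Hence, for some fixed $n$, the set $\{J:\|J\|\le3,\ \|W^n\|\le e^{\gamma n/2}\}$ has probability at least $1/2$.

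Let $\Omega$ be the neighborhood of this set of a small radius $c_1$ in operator norm. Gaussian concentration gives $\mathbb P(\Omega^c)\le e^{-cN}$. If $c_1$ is small enough, then $\|W_\xi^n\|\le e^{\gamma n}$ for $J\in\Omega$ and $\|\xi\|_\infty\le c_1$. For these $J$ and $\xi$,
\begin{align}\label{eq:power}
\|W_\xi^j\|\le Ce^{\gamma j}\qquad\text{for all }j\ge0 .
\end{align}
By telescoping, $J\mapsto W_\xi^j$ is $N^\alpha$-Lipschitz on $\Omega$ for $j\le L$.

We now condition on $\Omega$. By Lipschitz extension and Gaussian concentration, a $\Theta$-Lipschitz function on $\Omega$ deviates from its conditional mean by more than $v$ with probability at most $Ce^{-cNv^2/\Theta^2}$. The set $\Omega$ is invariant under $J\mapsto e^{\mathrm i\theta}J$. So homogeneous polynomials of positive degree in the entries of $J$ have conditional mean zero.

Step 2. For $1\le j\le L$ write
\[
\tr W_\xi^j=\tr W^j+(T\xi)_j+\mathcal R_j(\xi),\qquad(T\xi)_j=j\sum_a(W^j)_{aa}\xi_a .
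\]
The function $\tr W_\xi^j$ is $N^{1/2+\alpha}$-Lipschitz in $J$. So with high probability $|\tr W^j|\le N^{2\alpha}$ for all $j\le L$.

Let $\|\xi\|_\infty\le N^{-1/3}$. Apply Cauchy's estimate, on $|\zeta|\le c_1N^{1/3}$, to the difference of the values of $\tr W_{\zeta\xi}^j$ at two points of $\Omega$. It shows that $\mathcal R_j(\xi)$ is $CN^{-1/6+\alpha}$-Lipschitz in $J$. Hence $\mathbb P(|\mathcal R_j(\xi)|>1)\le Ce^{-cN^{4/3-2\alpha}}$. A net of size $N^{CN}$ shows that, with high probability, $|\mathcal R_j(\xi)|\le2$ for all such $\xi$ and all $j\le L$.

Step 3. Let $Z=(W^j)_{aa}$ with $j\le L$. All terms in Wick's formula for $\E|Z|^2$ are nonnegative. Pairing each path with itself gives, before conditioning,
\[
\E|Z|^2\ge\frac{\Lambda_{aa}^2}N\Big(\frac1N\tr\Lambda^2\Big)^{j-1}\ge N^{-1-\alpha}.
\]
The contribution of $\Omega^c$ is negligible, since $\E\|W\|^{4j}\le N^C$. Conditionally on $\Omega$, Step 1 gives $\E|Z|^4\le CN^{-2+4\alpha}$. H\"older's inequality then gives $\E|Z|\ge N^{-1/2-4\alpha}$.

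For $\zeta\in\C^L$ with $\|\zeta\|_\infty=1$, put
\[
S_\zeta=\sum_a\Big|\sum_{j\le L}j\zeta_j(W^j)_{aa}\Big| .
\]
Average over the phase of $J$, and bound the $L^1$ norm below by a Fourier coefficient with $|\zeta_j|=1$. This gives $\E S_\zeta\ge N^{1/2-4\alpha}$. The function $S_\zeta$ is $L^2N^{1/2+\alpha}$-Lipschitz. By concentration and a net of size $N^{CL}$, with high probability $S_\zeta\ge N^{0.45}$ for all $\zeta$.

By duality, the image of $\{\|\xi\|_\infty\le N^{-1/3}\}$ under $T$ contains the ball $\mathcal B=\{v\in\C^L:\|v\|_1\le N^{0.1}\}$. Choosing preimages of the coordinate vectors of length $N^{0.1}$ gives a linear right inverse $T^+$ that maps $\mathcal B$ into $\{\|\xi\|_\infty\le N^{-1/3}\}$.

Step 4. By Step 2, the continuous map $v\mapsto\big(-\tr W^j-\mathcal R_j(T^+v)\big)_{j\le L}$ sends $\mathcal B$ into itself. Let $v$ be a fixed point, given by Brouwer's theorem, and put $x^0=\one+T^+v$. Then $\tr(WX^0)^j=0$ for $1\le j\le L$. So for small $\zeta\in\C$,
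\[
\sum_ja_j(WX^0)\zeta^j=\exp\Big(-\sum_{j>L}\frac{\zeta^j}j\tr(WX^0)^j\Big).
\]
Thus $a_j(WX^0)=0$ for $1\le j\le L$.

By Eq.~\eqref{eq:power}, the series in the exponent converges on $|\zeta|=e^{-s/2}$, with modulus at most $CNe^{-sL/4}\le1$. Hence $|a_j(WX^0)|\le e^{1+sj/2}$. For $L<j\le N^{0.9}$ this is at most $e^{sj}\phi_j$, because Eq.~\eqref{eq:ratio} gives $\phi_j\ge e^{-sj/4}$ in that range. For $j>N^{0.9}$ the required bound follows from Eqs.~\eqref{eq:coef} and \eqref{eq:lip}. \qed

\begin{thebibliography}{99}
\bibitem{scs} H. Sompolinsky, A. Crisanti and H.-J. Sommers, Chaos in random neural networks, Phys. Rev. Lett. 61, 259 (1988).
\bibitem{ra} K. Rajan and L. F. Abbott, Eigenvalue spectra of random matrices for neural networks, Phys. Rev. Lett. 97, 188104 (2006).
\bibitem{stroud} J. P. Stroud, M. A. Porter, G. Hennequin and T. P. Vogels, Motor primitives in space and time via targeted gain modulation in cortical networks, Nature Neurosci. 21, 1774 (2018).
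\bibitem{wei} Y. Wei, Eigenvalue spectra of asymmetric random matrices for multi-component neural networks, arXiv:1206.5317 (2012).
\bibitem{tao} T. Tao, Outliers in the spectrum of iid matrices with bounded rank perturbations, Probab. Theory Relat. Fields 155, 231 (2013).
\bibitem{afm} Y. Ahmadian, F. Fumarola and K. D. Miller, Properties of networks with partially structured and partially random connectivity, Phys. Rev. E 91, 012820 (2015).
\bibitem{aek} J. Alt, L. Erd\H{o}s and T. Kr\"uger, Spectral radius of random matrices with independent entries, Probab. Math. Phys. 2, 221 (2021).
\bibitem{hs} Y. Han and Z. Song, A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices, arXiv:2611.25547 (2026).
\bibitem{gkz} A. Guionnet, M. Krishnapur and O. Zeitouni, The single ring theorem, Ann. of Math. 174, 1189 (2011).
\bibitem{hz} C.-W. Ho and P. Zhong, Deformed single ring theorems, arXiv:2210.11147 (2022).
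\bibitem{bp} P. Bousseyroux and M. Potters, Spectral properties of deterministic matrices multiplied by rotationally invariant random non-Hermitian ensembles, arXiv:2609.03618 (2026).
\bibitem{fr} S. Friedland, On inverse multiplicative eigenvalue problems for matrices, Linear Algebra Appl. 12, 127 (1975).
\bibitem{horn} A. Horn, On the eigenvalues of a matrix with prescribed singular values, Proc. Amer. Math. Soc. 5, 4 (1954).
\bibitem{te} L. N. Trefethen and M. Embree, \emph{Spectra and Pseudospectra} (Princeton University Press, 2005).
\bibitem{sn} P. \'Sniady, Random regularization of Brown spectral measure, J. Funct. Anal. 193, 291 (2002).
\bibitem{bf} J. Beck and T. Fiala, ``Integer-making'' theorems, Discrete Appl. Math. 3, 1 (1981).
\bibitem{kl} B. Klartag, Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets, J. Geom. Anal. 28, 2008 (2018).
\bibitem{ch} E. M. Chirka, \emph{Complex Analytic Sets} (Kluwer, 1989).
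\bibitem{bl} S. Basu and A. Lerario, Hausdorff approximations and volume of tubes of singular algebraic sets, Math. Ann. 387, 79 (2023); arXiv:2104.05053.
\bibitem{male} C. Male, The norm of polynomials in large random and deterministic matrices, Probab. Theory Relat. Fields 154, 477 (2012); arXiv:1004.4155.
\bibitem{hl} U. Haagerup and F. Larsen, Brown's spectral distribution measure for $R$-diagonal elements in finite von Neumann algebras, J. Funct. Anal. 176, 331 (2000).
\end{thebibliography}

\end{document}
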